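\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Hyp}{\mathsf H}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Plant}{Plant}

\title{Only trees admit efficient Nystr\"om sketches of optimal size,\\ if tensor PCA is hard}
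\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Nystr\"om method and its extensions to the Tucker, tensor train and tree formats compute a quasi-optimal approximation in polynomial time. They use a linear sketch whose size is proportional to the number of parameters of the format.

We show that this cannot be extended to networks with cycles, assuming that tensor PCA is hard for polynomial-size circuits over the reals. On a fixed graph, such a method exists for all inputs and all dimensions if and only if the graph is a forest. The lower bounds hold for every sketch design, and also for nonlinear algorithms that read the whole tensor and return another format. At fixed order $d\ge3$ and mode size $n$, an efficient method that comes within a constant factor of the best CP approximation of rank $n^{d/2+\epsilon}$, or of the best tensor ring of bond dimension $n^{d/4+\epsilon}$, must keep $\Omega(n^d)$ numbers. These formats have only $O(n^{d/2+1+2\epsilon})$ parameters, and both thresholds are sharp for even $d$. For PEPS on a large fixed $L\times L^7$ grid, with bond dimension $r$ and mode size $r^{1/16}$, the optimal size of an efficient method is $r^{\Theta(L)}$. The proofs construct tensors that are close to low rank and computationally indistinguishable from Gaussian noise.
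\end{abstract}

\section{Introduction}

A tensor of order $d$ and mode size $n$ has $n^d$ entries, and low-rank formats are the usual way to avoid storing them. Most of these formats are tensor networks: a small core is placed at each vertex of a graph, and the cores are contracted along the edges. A format is useful when its number $D$ of parameters is small and a good approximation can actually be computed.

For matrices, the generalized Nystr\"om (GN) approximant \cite{TYUC,Nak}
\[
 \widehat A=AX(Y^TAX)^\dagger Y^TA
\]
provides such an approximation from two random sketches. Bucci and Robol \cite{BR} analyze a multilinear version for the Tucker format, related to the constructions in \cite{CC,Sun}. At fixed order and with suitable oversampling, methods of this kind have three properties. They run in polynomial time, they use $O(D)$ linear measurements, and on every input their error is within a constant factor of the best error in the format, with good probability. Bucci and Robol conclude by proposing an extension to wider classes of tensor networks. For trees, this is accomplished in \cite{KVV,BV}.

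Much less is known for formats with cycles, such as tensor rings \cite{Zhao} and projected entangled pair states (PEPS) \cite{VC}. Information is not the obstacle, since a Gaussian sketch with $O(D)$ rows, up to logarithms, preserves distances within any such format \cite{ZK}. However, the polynomial-time methods with general guarantees first replace the graph by a tree with larger bonds \cite{MWZ,CMS}. A ring with $O(nr^2)$ parameters then becomes a tensor train with $O(nr^4)$ parameters. Polynomial-time methods for the canonical polyadic (CP) format also inflate the rank polynomially \cite{SWZ}.

The NP-hardness of best approximation \cite{HL} does not explain these losses. Best Tucker approximation is NP-hard too, and Nystr\"om methods avoid the difficulty by accepting a constant factor in the error and in the ranks. Lower bounds for a particular family of measurements do not explain them either, because the sketch is ours to design.

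In this work, we show that polynomial losses are unavoidable if tensor PCA is hard (Hypothesis~\ref{hyp}). The graph is fixed, running time is measured against the size of the full tensor, and the guarantee must hold for every input. The algorithm may use any linear sketch, or it may read the whole tensor and return any representation of bounded degree. For a constant approximation factor, the results are as follows.
\begin{itemize}
\item The three properties above can be achieved for all dimensions exactly when the graph is a forest. One cycle already rules out size $O(D^\gamma)$ for every $\gamma<6/5$ (Theorem~\ref{thm:dichotomy}).
\item For CP rank $n^{d/2+\epsilon}$, or for rings of bond dimension $n^{d/4+\epsilon}$, an efficient method must keep $\Omega(n^d)$ numbers. The thresholds are sharp for even $d$. With $n^{2d/3+\epsilon}$ and $n^{d/3+\epsilon}$ in their place, the bound persists for approximation factors up to $\exp(n^c)$, for some $c>0$ (Theorem~\ref{thm:rings}).
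\item On a large $L\times L^7$ grid with bond dimension $r$ and mode size $r^{1/16}$, the size $r^{O(L)}$ obtained by passing to a tensor train is optimal, up to the constant in the exponent (Theorem~\ref{thm:grid}).
\end{itemize}
The first and third results use the hypothesis only at order three. The second uses it at order $d$.

The main step is Theorem~\ref{thm:pseudo}. It gives a random tensor that is close to CP rank $n^{d/2+\epsilon}$ and that no efficient algorithm can distinguish from Gaussian noise. Since noise is incompressible, an efficient compressor would be such an algorithm; this last argument is familiar from complexity theory \cite{RR}. A plain sum of random rank-one tensors does not work, because its fourth moments reveal it. We add the terms one at a time and correct the moments after each addition by a transport map. The accumulated correction is small once the rank exceeds $n^{d/2}$ by a polynomial factor.

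The closest earlier work concerns two other problems. For random tensors of order three, Wein \cite{Wein} proves that low-degree polynomials cannot recover the largest component above rank $n^{3/2}$, matching the algorithm of \cite{MSS}. Our bounds follow from a reduction, cover all efficient algorithms, and do not require any component to be recovered. For planted clique, Hirahara and Shimizu \cite{HS} and Nagda and Raghavendra \cite{NR} amplify weak hardness to quantitative bounds on the distinguishing advantage. The latter also build planted distributions that are harder to detect. Lemma~\ref{lem:high} adapts their idea of suppressing high degrees by noise.

\section{Preliminary concepts and notation}

We identify a tensor having $N$ entries with a vector in $\R^N$, and write $\|\cdot\|$ for the Frobenius norm and $[b]=\{1,\dots,b\}$. The letter $G$ denotes a tensor with independent standard normal entries.

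Let $\Gamma$ be a simple graph with $d$ vertices. Assign a mode size $n_v\ge1$ to each vertex and a bond dimension $r_e\ge1$ to each edge. The corresponding \emph{format} $\M$ consists of the tensors
\[
 \A(i_1,\dots,i_d)=\sum_{(z_e)\in\prod_e[r_e]}\ \prod_v C_v\bigl(i_v,(z_e)_{e\ni v}\bigr).
\]
They have $N=\prod_vn_v$ entries and $D=\sum_vn_v\prod_{e\ni v}r_e$ parameters. A cycle gives a tensor ring, and a grid gives a PEPS. We also use the format $\CP_R$ of sums of $R$ rank-one tensors, for which $D=R\sum_vn_v$. The graph and the order are always fixed. Implied constants may depend on them and on other fixed parameters, but not on the dimensions.

An \emph{efficient algorithm} is a family of circuits, one for each choice of dimensions, of size polynomial in $N+D$. When no format is involved, the size is polynomial in $N$. We work in exact real arithmetic. The gates provide real constants, arithmetic operations, comparisons, square roots, exponentials, the normal distribution function $\Phi$ and its inverse, and independent standard normal variables. These variables form the \emph{seed}.

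\begin{definition}\label{def:method}
A \emph{method of factor $K$} for $\M$ is a randomized algorithm that maps each $\A\in\R^N$ to $\widehat\A\in\R^N$ with
\begin{equation}\label{eq:guarantee}
 \Prob\Bigl\{\|\A-\widehat\A\|\le K\dist(\A,\M)+\tfrac1{20}\|\A\|\Bigr\}\ge\tfrac23 .
\end{equation}
It has \emph{size $m$} if it is of one of the following two kinds.
\begin{enumerate}
\item A \emph{sketch}: the seed determines $S\in\R^{m\times N}$, and $\widehat\A$ depends only on $S\A$ and the seed.
\item A \emph{representation}: the seed determines $2^m$ polynomial maps $\R^m\to\R^N$, of degree bounded by a constant, and $\widehat\A$ lies in the image of one of them.
\end{enumerate}
\end{definition}

The second kind includes algorithms that return a CP decomposition, or a network on any fixed graph, with at most $m$ parameters. Taking constant maps, it includes every encoding into $m$ bits. The last term in \eqref{eq:guarantee} strengthens our lower bounds and removes any difficulty caused by formats that are not closed. Our upper bounds hold without it. With unlimited time, every format has a representation of factor $1$ and size $D$.

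\begin{definition}
A \emph{test} is an efficient algorithm with output in $[0,1]$. We identify it with its mean output $f(y)$ on input $y$. Its \emph{advantage} on a random tensor $Y$ is $|\E f(Y)-\E f(G)|$. A sequence of random tensors is \emph{pseudo-Gaussian} if every test has advantage $o(1)$ on it.
\end{definition}

An asymptotic bound that holds for every test holds uniformly over all circuits within a given polynomial size bound, since we may select a nearly worst circuit in each dimension. In particular, we may condition on auxiliary random variables and treat them as constants of a circuit.

Let $N=n^d$, and let $\pi$ be the law of $x=x^{(1)}\otimes\dots\otimes x^{(d)}$, where the $x^{(i)}$ are independent and uniform on the sphere of radius $\sqrt n$ in $\R^n$. Then $\|x\|^2=N$ and $\E xx^T=I$.

\begin{hypothesis}[$\Hyp_d$, hardness of tensor PCA]\label{hyp}
Let $0<\kappa<1/2$ and $\beta^2=N^{-1/2-\kappa}$, and let $x\sim\pi$ be independent of $G$. Every test $f$ satisfies
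\[
 \limsup_{n\to\infty}\bigl(\E f(\beta x+G)-\E f(G)\bigr)<1 .
\]
\end{hypothesis}

In words, a rank-one signal of norm $n^{d/4-\epsilon}$ cannot be detected efficiently with vanishing error. This is the usual conjecture for the model of \cite{MR}, stated for circuits over the reals. The version with a symmetric sign spike implies it, by extracting an off-diagonal block and rotating each mode at random. It is supported by sum-of-squares and low-degree lower bounds \cite{HKP,KWB}, and by reductions from hypergraph planted clique problems \cite{ZX,BB}.

Finally, we collect some facts about Gaussian space; see \cite{OD} for the first two. We write $\|f\|_p=(\E|f(G)|^p)^{1/p}$. We denote by $f^{\le k}$ the orthogonal projection of $f$ onto the polynomials of degree at most $k$, and put $f^{>k}=f-f^{\le k}$.
\begin{enumerate}
\item[(F1)] The operator $T_\rho f(y)=\E f(\rho y+\sqrt{1-\rho^2}\,G)$ multiplies Hermite polynomials of degree $j$ by $\rho^j$. These are the entries of the Hermite tensor $H_j(y)$, which is a combination of symmetrizations of $y^{\otimes(j-2i)}\otimes I^{\otimes i}$ with coefficients depending only on $j$ and $i$. We have $H_1(y)=y$ and $H_2(y)=y\otimes y-I$. For a symmetric tensor $B$, $\|\langle B,H_j\rangle\|_2^2=j!\,\|B\|^2$.
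\item[(F2)] If $q$ has degree at most $k$ and $p\ge2$, then $\|q\|_p\le(p-1)^{k/2}\|q\|_2$.
\item[(F3)] If $q\ne0$ has degree at most $k$, then $\Prob\{|q(G)|\le t\|q\|_2\}\le Ck\,t^{1/k}$, with $C$ absolute \cite{CW}.
\item[(F4)] If $T$ is the increasing map that carries a continuous law $\nu$ on $\R$ to a normal law $\gamma$ of variance one, then $\E_{y\sim\nu}(T(y)-y)^2\le2\KL(\nu\|\gamma)$ \cite{Tal}.
\end{enumerate}

\section{Nystr\"om approximation on trees}

We first recall the positive result. The construction is that of \cite{BR,KVV,BV}, and we include a short analysis in our notation.

\begin{proposition}\label{prop:tree}
Every format on a fixed forest has an efficient sketch of size $O(D)$ and factor $O(1)$.
\end{proposition}

\begin{proof}
Join the components by bonds of dimension one and choose a root. For any other vertex $v$, let $r_v$ be the dimension of the bond to its parent. Let $\A_v$ be the matricization whose rows are indexed by the modes in the subtree of $v$. Working upwards from the leaves, we may assume $r_v\le n_v\prod_cr_c$, where $c$ runs over the children of $v$.

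Draw independent Gaussian matrices $X_v$ with $s_v=2r_v+1$ columns and $Y_v$ with $2s_v+1$ columns, and put
\[
 \mathcal P_v=\A_vX_v(Y_v^T\A_vX_v)^\dagger Y_v^T .
\]
Form $\widehat\A$ by applying each $\mathcal P_v$ to the modes of its subtree, parents before children. The result depends on $\A$ only through the matrices $Y_v^T\A_vX_v$ and $(I_{n_v}\otimes\bigotimes_cY_c^T)\A_vX_v$, where $X_v=1$ at the root. These have $O(D)$ entries in total.

If $Q$ is an orthonormal basis of the range of $\A_vX_v$, then
\[
 \mathcal P_v=QQ^T+Q(Y_v^TQ)^\dagger Y_v^T(I-QQ^T).
\]
The mean of the inverse Wishart distribution gives $\E\|(Y_v^TQ)^\dagger\|^2\le1$. Hence $\E\|\mathcal P_vB\|^2\le\|B\|^2$ for every fixed $B$. The GN bound \cite[Theorem~4.3]{TYUC} gives $\E\|(I-\mathcal P_v)\A_v\|^2\le4\dist(\A,\M)^2$. Numbering the projections in the order of application, we have
\[
 \A-\widehat\A=\sum_{j=1}^{d-1}\mathcal P_{d-1}\cdots\mathcal P_{j+1}(I-\mathcal P_j)\A .
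\]
By independence, $\E\|\A-\widehat\A\|\le2d\dist(\A,\M)$. Markov's inequality concludes the proof.
\end{proof}

\section{Pseudo-Gaussian tensors of low rank}

Throughout this section, $d\ge3$, $N=n^d$ and $0<\kappa<1/2$. We call a pair $(\beta,\xi)$, with $\beta>0$ and $\xi\in\R^N$, \emph{admissible} if
\[
 N^{-1}\le\beta^2\le N^{-1/2-\kappa},\qquad\|\xi\|\le N^{-\kappa}.
\]
All estimates are uniform over admissible pairs. We put $a=\sqrt{1-\beta^2}$ and $\theta=\beta^2\sqrt N$, so that
\begin{equation}\label{eq:theta}
 \theta\le N^{-\kappa},\qquad\theta^2\ge\beta^2\ge N^{-1}.
\end{equation}

Let $\chi(t)$ be the point of $[-1,1]$ nearest to $t$. Let $\pi_\xi$ have density $1+\chi(\langle x,\xi\rangle)$ with respect to $\pi$. To sample it, draw $x\sim\pi$ and change its sign with probability $(1-\chi(\langle x,\xi\rangle))/2$. The basic step of our construction plants one rank-one term:
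\begin{equation}\label{eq:Z}
 Z=\beta x+aG,\qquad x\sim\pi_\xi .
\end{equation}
The bias $\xi$ is needed only for part (b) of Theorem~\ref{thm:pseudo}, and may be set to zero on a first reading.

\subsection{Planting one term}

Define
\[
 \Lambda_k=\sum_{j=0}^k\frac1{j!}\langle\E H_j(Z),H_j\rangle .
\]
Then $\E q(Z)=\E[q(G)\Lambda_k(G)]$ for every polynomial $q$ of degree at most $k$. Everything below depends on the exponent two in the following bound.

\begin{lemma}\label{lem:moments}
For fixed $k\ge1$, we have $\|\Lambda_k-1-\beta\langle\xi,\cdot\rangle\|_2=O(\theta^2)$.
\end{lemma}

\begin{proof}
A Gaussian vector is a uniform direction times an independent radius. Thus Jensen's inequality and (F2) give, for fixed $p$ and every $y\in\R^N$,
\begin{equation}\label{eq:chaos}
 \E_{x\sim\pi}|\langle x,y\rangle|^p=O(\|y\|^p).
\end{equation}
With $y=\xi$ and $p$ large, this shows that replacing $\chi(\langle x,\xi\rangle)$ by $\langle x,\xi\rangle$ changes any moment tensor of fixed order by less than any inverse power of $N$. We call such a change negligible. Since $\pi_\xi$ has density at most two, \eqref{eq:chaos} also gives
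\begin{equation}\label{eq:raw}
 \|\E_{\pi_\xi}x^{\otimes l}\|^2\le4\,\E_{x,x'\sim\pi}|\langle x,x'\rangle|^l=O(N^{l/2}).
\end{equation}

By (F1), the term of degree $j$ in $\Lambda_k$ has squared norm $\beta^{2j}\|\E_{\pi_\xi}H_j(x)\|^2/j!$. For $j\ge4$, \eqref{eq:raw} and $\|I\|^2=N$ bound this by $O(\beta^{2j}N^{j/2})=O(\theta^4)$. For $j=1$, the mean of $\pi_\xi$ is $\xi$ up to a negligible error. For $j=2$, the term vanishes, because $\chi$ is odd and $\E_\pi xx^T=I$.

For $j=3$, the mean of $H_3$ is $M\xi$ up to a negligible error, where $M\xi=\E_\pi[\langle x,\xi\rangle H_3(x)]$. By \eqref{eq:raw}, the matrix $M$ has squared Frobenius norm $O(N^2)$. The matrix $M^TM$ commutes with sign changes and permutations in each mode, so it is a multiple of the identity. Hence $\|M\xi\|^2=O(N)$. This term contributes $O(\beta^6N)=O(\theta^4)$, by \eqref{eq:theta}.
\end{proof}

Next we show that a test sees essentially nothing of $Z$ beyond these moments. It is important that the degree $k$ does not depend on the test.

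\begin{lemma}\label{lem:high}
Assume $\Hyp_d$. There is $k=k(\kappa)$ such that every test $f$ satisfies
\[
 \E f(Z)=\E[f(G)\Lambda_k(G)]+O(N^{-6}).
\]
\end{lemma}

\begin{proof}
Put $\beta_1^2=N^{-1/2-\kappa/2}$, $\beta_0=\beta_1/\sqrt{1+\beta_1^2}$ and $\rho=\beta/\beta_0\le2N^{-\kappa/4}$. Choose $k$ so that $(2N^{-\kappa/4})^{k+1}\le N^{-8}$ for large $n$, and let $g=f^{>k}$. The difference to be bounded equals $\E g(Z)=\E_{\pi_\xi}T_\beta g(x)$. Since $\pi_\xi$ has density at most two, it suffices to rule out that
\begin{equation}\label{eq:contra}
 \E_{x\sim\pi}\bigl(T_\beta g(x)\bigr)^2\ge N^{-12}
\end{equation}
for infinitely many $n$. Suppose that this happens, and restrict to these $n$.

Let $U$ be a Kronecker product of $d$ independent Haar orthogonal matrices, and consider the statistic
\[
 S(y)=\Bigl(\E_U\bigl(T_\rho g(Uy)\bigr)^2\Bigr)^{1/2}.
\]
By (F1), $\E S(G)^2\le\rho^{2k+2}\le N^{-16}$. Thus $S(G)\le N^{-7}$ with probability $1-o(1)$.

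Now fix $x$ in the support of $\pi$, and let $y=\beta_0x+\sqrt{1-\beta_0^2}\,z$ with $z$ standard Gaussian. Put $g_U(z)=g(U(\beta x+az))$. Combining the Gaussian terms gives
\[
 T_\rho g(Uy)=V_U(z),\qquad V_U=T_{\rho'}g_U,\qquad\rho'=\rho\sqrt{1-\beta_0^2}\,/a\le\rho .
\]
The tensor $Ux$ has law $\pi$. Writing $\Lambda^0_{2k}$ for $\Lambda_{2k}$ with $\xi=0$, we obtain from (F2) and Lemma~\ref{lem:moments}
\[
 \E_U\|g_U\|_2^2\le2+2\,\E\bigl[f^{\le k}(G)^2\Lambda^0_{2k}(G)\bigr]
 \le2+2\|f^{\le k}\|_4^2\,\|\Lambda^0_{2k}\|_2=O(1).
\]
Therefore $\E_U\|V_U^{>k}\|_2^2=O(N^{-16})$, and $\E_UV_U^{>k}(z)^2\le N^{-14}$ with probability $1-o(1)$.

On the other hand, the mean of $V_U$ is $T_\beta g(Ux)$. By \eqref{eq:contra}, the polynomial $q(z)=\E_UV_U^{\le k}(z)^2$ has mean at least $N^{-12}$. Its degree is at most $2k$, so (F3) gives $q(z)\ge25N^{-14}$ with probability $1-o(1)$. The triangle inequality now yields $S(y)\ge4N^{-7}$ with probability $1-o(1)$.

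When $\|y\|\le2\sqrt N$, we can estimate $S(y)$ efficiently within $N^{-7}$, with probability $1-o(1)$. Indeed, $T_\rho f^{\le k}$ has polynomially many coefficients, which we store in the circuit, and it is polynomially bounded on this ball. The function $T_\rho f$ and the average over $U$ are then estimated from polynomially many samples. Comparing the estimate with $\frac52N^{-7}$ distinguishes $y$ from $G$ with error $o(1)$.

Finally, division by $\sqrt{1+\beta_1^2}$ turns $\beta_1x+G$ into $y$. It turns $G$ into a Gaussian tensor whose relative entropy with respect to $G$ is $O(N\beta_1^4)=o(1)$. We have therefore distinguished $\beta_1x+G$ from $G$ with error $o(1)$, contrary to $\Hyp_d$.
\end{proof}

\subsection{Correcting the moments}

We will plant more than $\beta^{-2}$ terms, so an advantage of order $\theta^2$ per term is too large. We remove it at the price of moving the tensor by a distance of order $\theta^2$.

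\begin{lemma}\label{lem:transport}
Assume $\Hyp_d$. For each admissible pair there is an efficient map $\Psi:\R^N\to\R^N$ with the following properties.
\begin{enumerate}
\item[(i)] Every test has advantage $O(N^{-6})$ on $\Psi(Z)$.
\item[(ii)] The displacement $\Delta(y)=\Psi(y)-y+\beta\xi$ satisfies $\|\Delta(y)\|\le5\sqrt N$ for all $y$, and $\E\|\Delta(Z)\|^2=O(\theta^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $k$ from Lemma~\ref{lem:high}. We first replace $\Lambda_k$ by a probability density. Let $p_l$ be the Taylor polynomial of degree $l$ of $\sqrt{1+t}$. Then $p_l(t)^2-1-t$ is divisible by $t^{l+1}$, and Lemma~\ref{lem:moments} gives $\|\Lambda_k-1\|_2=O(N^{-\kappa})$. By (F2), for a sufficiently large fixed $l$ the polynomial
\[
 w=p_l(\Lambda_k-1)^2\big/\|p_l(\Lambda_k-1)\|_2^2
\]
satisfies $\|w-\Lambda_k\|_4=O(N^{-6})$. Let $\mu$ have density $w$ with respect to the law of $G$. By Lemma~\ref{lem:high},
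\begin{equation}\label{eq:mu}
 \E f(Z)=\E_\mu f+O(N^{-6})\quad\text{for every test }f .
\end{equation}

Let $w_i(y_1,\dots,y_i)$ be the polynomial obtained by averaging $w$ over Gaussian values of the remaining coordinates. The Knothe--Rosenblatt map
\[
 T(y)_i=\Phi^{-1}\left(\int_{-\infty}^{y_i}\frac{w_i(y_1,\dots,y_{i-1},t)}{w_{i-1}(y_1,\dots,y_{i-1})}\,\Phi'(t)\,dt\right)
\]
is defined almost everywhere and carries $\mu$ to the law of $G$. It is efficient, because the $w_i$ have bounded degree and the integrals are explicit in terms of $\Phi$ and $\Phi'$.

Let $\gamma$ be the law of $G+\beta\xi$. Its density with respect to the law of $G$ is $h(y)=\exp(\beta\langle\xi,y\rangle-\beta^2\|\xi\|^2/2)$. We apply (F4) to each conditional law and add the results, as in \cite{Tal}. The chain rule for relative entropy gives
\[
 \E_\mu\|T(y)+\beta\xi-y\|^2\le2\KL(\mu\|\gamma)
 \le2\,\E\frac{(w(G)-h(G))^2}{h(G)}\le2\|w-h\|_4^2\,\|1/h\|_2 .
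\]
We have $\|1/h\|_2=O(1)$ and $\|h-1-\beta\langle\xi,\cdot\rangle\|_4=O(\beta^2)$. Lemma~\ref{lem:moments}, (F2) and \eqref{eq:theta} then give $\|w-h\|_4=O(\theta^2)$. The right-hand side above is thus $O(\theta^4)$.

Set $\Psi(y)=T(y)$ if $T(y)$ is defined and $\|T(y)+\beta\xi-y\|\le5\sqrt N$. Otherwise set $\Psi(y)=y-\beta\xi$. Under $\mu$, both $\|y\|$ and $\|T(y)\|$ are at most $2\sqrt N$ except with exponentially small probability, because $\|w\|_2=O(1)$ and $T(y)$ is Gaussian. Hence (i) follows from \eqref{eq:mu} applied to $f\circ\Psi$. For (ii), apply \eqref{eq:mu} to the test $\|\Delta\|^2/(25N)$ and use $\theta^4\ge N^{-2}$.
\end{proof}

\subsection{Planting many terms}

We now iterate the corrected step until the initial noise has been forgotten.

\begin{algorithm}[Planting with correction]\label{alg}\ \\
\textbf{Input:} an admissible pair $(\beta,\xi)$ and rank-one tensors $x_0,\dots,x_{R-1}$.\\
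\textbf{Output:} a tensor $Y$.
\begin{quote}
Draw a Gaussian tensor $G$ and set $Y\leftarrow G$.\\
For $j=R-1,\dots,0$, set $Y\leftarrow\Psi(\beta x_j+aY)$.
\end{quote}
\end{algorithm}

\begin{lemma}\label{lem:block}
Assume $\Hyp_d$. Let $2\beta^{-2}\log N\le R\le N^2$, and let the $x_j$ be independent with law $\pi_\xi$. Every test has advantage $O(N^{-4})$ on the output $Y$ of Algorithm~\ref{alg}, and
\[
 \E\Bigl\|Y-\sum_{j=0}^{R-1}\beta a^j(x_j-\xi)\Bigr\|^2=O(N^2\beta^4).
\]
\end{lemma}

\begin{proof}
Given a test $f$, let $f_i$ be the test that performs $i$ iterations with fresh rank-one terms and then applies $f$. After $j$ iterations, the advantage of $f$ is
\[
 |\E f_j(G)-\E f_0(G)|\le\sum_{i<j}|\E f_i(\Psi(Z))-\E f_i(G)|=O(RN^{-6})=O(N^{-4}).
\]
Here we used Lemma~\ref{lem:transport}(i) and the common polynomial size bound of the $f_i$.

Let $\Delta_j$ be the displacement in the iteration that uses $x_j$. Apply the preceding bound to the test $y\mapsto\E_{x\sim\pi_\xi}\|\Delta(\beta x+ay)\|^2/(25N)$. It gives $\E\|\Delta_j\|^2=O(\theta^4+N^{-3})=O(\theta^4)$. Expanding the recurrence, we have
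\[
 Y-\sum_j\beta a^j(x_j-\xi)=a^RG+\sum_ja^j\Delta_j .
\]
Since $a^R\le1/N$ and $1-a\ge\beta^2/2$, the root mean square of its norm is $O(N^{-1/2}+\theta^2/\beta^2)=O(N\beta^2)$.
\end{proof}

\begin{theorem}\label{thm:pseudo}
Assume $\Hyp_d$, and let $0<\epsilon<1/3$. There are $c>0$ and pseudo-Gaussian tensors $Y,Y'$ of order $d$, with $N=n^d$ entries, such that with probability $1-o(1)$:
\begin{enumerate}
\item[(a)] $Y$ is within distance $N^{1/2-c}$ of a tensor of CP rank at most $N^{1/2+\epsilon}$;
\item[(b)] $Y'$ is within distance $\exp(-N^c)$ of a tensor of CP rank at most $N^{2/3+\epsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta=\epsilon/2$ and $\kappa=\eta/2$. In both parts, take $R=\lceil2\beta^{-2}\log N\rceil$.

For (a), apply Lemma~\ref{lem:block} with $\beta^2=N^{-1/2-\eta}$ and $\xi=0$. The root mean square error is $O(N^{1/2-\eta})$, and Markov's inequality gives the claim.

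For (b), take $\beta^2=N^{-2/3-\eta}$ and run the algorithm $J=\lfloor N^{\eta/2}\rfloor$ times. Each run uses its bias to absorb the error of the preceding one. Put $\sigma=\sum_{j<R}\beta a^j\ge1/(2\beta)$, and write the output of run $i$ as
\[
 Y_i=W_i-\sigma\xi_i+E_i,\qquad W_i=\sum_j\beta a^jx_{i,j}\in\CP_R .
\]
Let $E_0=0$ and $B=N^{1/3-\eta/2}$. Choose $\xi_i=2E_{i-1}/\sigma$ if $\|E_{i-1}\|\le B$, and $\xi_i=0$ otherwise. This is admissible for large $n$, since $\|\xi_i\|\le4\beta B=4N^{-\eta}$.

Conditionally on the earlier runs, Lemma~\ref{lem:block} gives $\E\|E_i\|^2=O(N^{2/3-2\eta})$. Thus all the $E_i$ have norm at most $B$, except with probability $O(JN^{-\eta})=o(1)$. On that event the errors telescope:
\[
 \sum_{i=1}^J2^{-i}Y_i=\sum_{i=1}^J2^{-i}W_i+2^{-J}E_J .
\]
Let $Y'$ be the left-hand side divided by $(\sum_{i\le J}4^{-i})^{1/2}$. It is within $2^{1-J}B$ of a tensor of rank at most $JR\le N^{2/3+\epsilon}$.

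To see that $Y'$ is pseudo-Gaussian, replace $Y_J,Y_{J-1},\dots,Y_1$, in this order, by independent Gaussian tensors. Conditioning on the earlier runs, each replacement changes the mean of a test by $O(N^{-4})$. After $J$ replacements the sum is exactly standard Gaussian.
\end{proof}

\section{Lower bounds for formats with cycles}

We now turn these tensors into lower bounds. In the next lemma, $\R^N$ may be a subset of the coordinates of a larger tensor space, with the other entries set to zero.

\begin{lemma}\label{lem:compress}
Let $\M$ be a format whose dimensions are polynomial in $N$. Suppose that $Y\in\R^N$ is pseudo-Gaussian and that $K\dist(Y,\M)\le\sqrt N/10$ with probability $1-o(1)$. Then every efficient method of factor $K$ for $\M$ has size $\Omega(N)$.
\end{lemma}

\begin{proof}
Consider the test that runs the method and accepts if the squared error on the $N$ coordinates is at most $N/20$. Since $Y$ is pseudo-Gaussian, $\|Y\|\le2\sqrt N$ with probability $1-o(1)$. By \eqref{eq:guarantee}, the test accepts $Y$ with probability at least $2/3-o(1)$. It suffices to show that it accepts $G$ with probability $o(1)$ whenever $m\le cN$, for a small constant $c>0$. We condition on the seed.

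For a sketch, condition also on $SG$. The output is then fixed, while the component of $G$ in $\ker S$ is standard Gaussian in dimension at least $N/2$. Its squared distance from any fixed point exceeds $N/20$ with probability $1-o(1)$.

For a representation, let $\delta\ge1$ bound the degrees. A family of $N\ge m$ polynomials of degree at most $\delta$ in $m$ variables has at most $(8e\delta N/m)^m$ sign patterns in $\{-,0,+\}^N$ \cite{Warren,GJ}. The outputs therefore have at most $(16e\delta N/m)^m\le e^{N/100}$ sign patterns, if $c$ is small. Fix one of them. Each entry of $G$, independently and with probability greater than $0.15$, has modulus at least one and disagrees with this pattern. Such an entry contributes at least one to the squared error. By Hoeffding's inequality, there are more than $N/20$ such entries except with probability $e^{-N/50}$. A union bound concludes the proof.
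\end{proof}

\subsection{Tensor rings and the CP format}

A ring with bond dimension $r$ can store almost $r^2$ unrelated rank-one terms. This fact goes back to Strassen \cite{Str} for the triangle, and to Vrana and Christandl \cite{VrC} for general graphs. We give a direct proof using Behrend's pigeonhole argument \cite{Beh}.

\begin{lemma}\label{lem:ring}
Fix $d\ge3$ and $\epsilon>0$. For large $r$, every tensor of order $d$ and CP rank at most $r^{2-\epsilon}$ is a tensor ring with bond dimensions $r$.
\end{lemma}

\begin{proof}
Fix an integer $h>2d/\epsilon$, and let $q$ be the largest integer with $(dq)^h\le r$. The edge between vertices $k$ and $k+1$ carries an index $z_k\in[dq]^h$, with $z_0=z_d$. To a label $p=(i,j)\in[q]^h\times[q]^h$ we associate
\[
 z_k(p)=i+kj\quad(1\le k<d),\qquad z_d(p)=j .
\]
Each pair $(z_{k-1}(p),z_k(p))$ determines $p$. For arbitrary edge indices,
\begin{equation}\label{eq:local}
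 \sum_{k=2}^{d-1}\|z_k-z_{k-1}-z_d\|^2=\sum_{k=1}^d\omega_k(z_{k-1},z_k),
\end{equation}
where $\omega_k=\|z_k-z_{k-1}\|^2$ for $1<k<d$, and
\[
 \omega_1=2\langle z_d,z_1\rangle,\qquad\omega_d=(d-2)\|z_d\|^2-2\langle z_{d-1},z_d\rangle .
\]
Each $\omega_k$ takes $O(q^2)$ values. Hence all the $\omega_k$ are constant on some set $\mathcal S$ of $\Omega(q^{2h-2d})$ labels, and $|\mathcal S|\ge r^{2-\epsilon}$ for large $r$. These constants sum to zero, by \eqref{eq:local}.

Write the given tensor as $\sum_{p\in\mathcal S}u^{(1)}_p\otimes\dots\otimes u^{(d)}_p$. In core $k$, place the fiber $u_p^{(k)}$ at position $(z_{k-1}(p),z_k(p))$ for each $p\in\mathcal S$, and put zeros elsewhere. In any nonzero term of the contraction, the right-hand side of \eqref{eq:local} vanishes. Thus $z_k-z_{k-1}=z_d$ for $1<k<d$, and all vertices use the same label. The contraction is the given tensor.
\end{proof}

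\begin{theorem}\label{thm:rings}
Fix $d\ge3$ and $\epsilon>0$, and assume $\Hyp_d$. Let all mode sizes equal $n$. Let $\M$ be either $\CP_R$, or the ring format with bond dimensions $r$, in which case we put $R=r^2$. Suppose that $R\le n^d$. There is $c>0$ such that every efficient method of factor $K$ for $\M$ has size $\Omega(n^d)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $R\ge n^{d/2+\epsilon}$ and $K\le n^c$;
\item[(b)] $R\ge n^{2d/3+\epsilon}$ and $K\le\exp(n^c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ring}, for large $n$ both formats contain every tensor of CP rank at most $Rn^{-\epsilon/2}$. Apply Theorem~\ref{thm:pseudo} with $\epsilon/(2d)$ in place of $\epsilon$. If $c$ is small enough, the resulting tensors satisfy the assumption of Lemma~\ref{lem:compress}.
\end{proof}

\begin{remark}\label{rem:sharp}
For even $d$, the threshold in (a) is sharp. In both formats, the $n^{d/2}\times n^{d/2}$ matricization has rank at most $R$. Applying GN to it gives a constant factor with size $O(n^{d/2}R)$, which is $o(n^d)$ when $R\le n^{d/2-\epsilon}$.

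For any $d$, the choice $r=\lceil n^{d/4+\epsilon}\rceil$, with $\epsilon$ small, gives rings with $D=O(r^{2+4/d})$ that require size $\Omega(r^{4-16\epsilon/d})$. Opening the ring into a tensor train gives size $O(nr^4)=O(r^{4+4/d})$, by Proposition~\ref{prop:tree}. The exponent four is therefore optimal in the limit of long rings.
\end{remark}

We can now say exactly which graphs support a Nystr\"om method of optimal size.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Assume $\Hyp_3$. For a fixed simple graph $\Gamma$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Gamma$ is a forest.
\item[(ii)] The formats on $\Gamma$, with arbitrary mode sizes and bond dimensions, have an efficient sketch of factor $O(1)$ and size $O(D)$.
\item[(iii)] For some $\gamma<6/5$, these formats have an efficient method of factor $O(1)$ and size $O(D^\gamma)$.
\end{enumerate}
\end{theorem}

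\begin{proof}
Proposition~\ref{prop:tree} shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that $\Gamma$ has a cycle. Give mode size $n$ to three vertices of the cycle and bond dimension $r=\lceil n^{3/4+\epsilon}\rceil$ to its edges. Set all other dimensions to one. The other cores on the cycle are matrices, which can be absorbed into their neighbors or chosen as identities. The format is therefore the ring of order three, and $D=O(n^{5/2+2\epsilon})$. Theorem~\ref{thm:rings} requires size $\Omega(n^3)$. For small $\epsilon$, this contradicts (iii).
\end{proof}

\subsection{Grids and graphs of large treewidth}

With more cycles, the construction can be applied to its own factors. Let $b\to\infty$, and define sets $\F_t$ of tensors indexed by $[b]^t$ as follows. For $t\le16$, the set $\F_t$ contains all such tensors. For $t>16$, put
\[
 s=\lceil t/3\rceil,\qquad u=\lfloor3s/2\rfloor+1,\qquad t'=s+u,
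\]
so that
\begin{equation}\label{eq:shrink}
 t'-16\le\tfrac56(t-16).
\end{equation}
The set $\F_t$ consists of the tensors
\begin{equation}\label{eq:formula}
 (i_1,i_2,i_3)\longmapsto\sum_{j\in[b]^u}F_1(i_1,j)F_2(i_2,j)F_3(i_3,j),
 \qquad i_k\in[b]^s,\quad F_k\in\F_{t'},
\end{equation}
with the last $3s-t$ indices fixed at any values. By induction, $\F_t$ is closed under multiplication by a function of a single index.

We call a random tensor \emph{white} if the matrix of second moments of its entries is diagonal, with diagonal entries at most one. We call a random tensor with $M$ entries \emph{small} if, for some $c>0$, its norm is at most $b^{-c}\sqrt M$ with probability $1-o(1)$.

\begin{lemma}\label{lem:recursion}
Assume $\Hyp_3$. For each fixed $t$ there are a pseudo-Gaussian tensor $Y$ and a white tensor $W\in\F_t$ such that $Y-W$ is small.
\end{lemma}

\begin{proof}
For $t\le16$, take $Y=W=G$. Otherwise put $n=b^s$, $N=n^3$, $R=b^u$, $\beta^2=2(\log N)/R$ and $\xi=0$. For large $b$, this pair is admissible with $\kappa=1/(12s)$. For $n\times R$ matrices, define
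\[
 [F_1,F_2,F_3]=\sum_{j=0}^{R-1}\beta a^j\,F_1(:,j)\otimes F_2(:,j)\otimes F_3(:,j).
\]
Let $\Plant(F_1,F_2,F_3)$ be the output of Algorithm~\ref{alg} when $x_j$ is the product of the three $j$th columns, each rescaled to norm $\sqrt n$.

Suppose first that the $F_k$ are independent Gaussian matrices. By Lemma~\ref{lem:block}, $\Plant(F_1,F_2,F_3)$ is pseudo-Gaussian. Rescaling the columns changes $[F_1,F_2,F_3]$ by a tensor of mean squared norm $O(N/n)$. Together with Lemma~\ref{lem:block}, this shows that $\Plant(F_1,F_2,F_3)-[F_1,F_2,F_3]$ is small. Both conclusions concern the outcomes of tests on the $F_k$. They therefore persist when we replace the $F_k$, one at a time, by independent pseudo-Gaussian matrices.

Take three independent pairs $(Y_k,W_k)$ given by induction for $t'$, and view them as $n\times R$ matrices. Put $Y=\Plant(Y_1,Y_2,Y_3)$ and $W=[W_1,W_2,W_3]$. The tensor $W$ is white, because $\sum_j\beta^2a^{2j}\le1$. The weight $a^j$ is a product of functions of the base-$b$ digits of $j$, so $W$ has the form \eqref{eq:formula}. With $E_k=Y_k-W_k$, we have
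\[
 [Y_1,Y_2,Y_3]-W=[E_1,W_2,W_3]+[Y_1,E_2,W_3]+[Y_1,Y_2,E_3].
\]
If one argument of the bracket is a fixed matrix $E$ and the others are independent and white, its mean squared norm is at most
\[
 \beta^2n^2\|E\|^2=2N(\log N)\,\|E\|^2/(nR).
\]
In each of the three terms, condition on $E_k$ and replace the matrices $Y_1,Y_2$ that occur by Gaussian ones. This changes the probability that the norm exceeds a given threshold by $o(1)$. Since $E_k$ is small, Markov's inequality shows that each term is small. Hence $Y-W$ is small.

Finally, fix the last $3s-t$ indices at independent uniform values. This preserves whiteness and pseudo-Gaussianity. It preserves smallness by Markov's inequality.
\end{proof}

\begin{theorem}\label{thm:grid}
Assume $\Hyp_3$, and fix a sufficiently large integer $L$. Consider the format on the $L\times L^7$ grid with mode sizes $b$ and bond dimensions $r=b^{16}$, for which $D=O(r^5)$. There is $c>0$ such that every efficient method of factor $K\le b^c$ has size $\Omega(r^{\lfloor L/7\rfloor/16})$. An efficient sketch of constant factor and size $O(r^{2L+3})$ exists.
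\end{theorem}

\begin{proof}
For the upper bound, order the sites column by column. At most $L+1$ edges leave any initial segment. The format is thus contained in a tensor train format of bond dimension $r^{L+1}$, and Proposition~\ref{prop:tree} applies.

For the lower bound, let $t=\lfloor L/7\rfloor$. By Lemmas~\ref{lem:compress} and~\ref{lem:recursion}, it suffices to show that the format contains $\F_t$, padded with zeros.

Expand \eqref{eq:formula} recursively. By \eqref{eq:shrink}, the depth is some $h\le1+\log_{6/5}t$. We obtain a sum, over variables in $[b]$, of a product of $3^h\le t^7$ tables. Each table has at most $16$ arguments. List the tables in depth-first order. Call a summation variable active on the interval of tables belonging to its subformula, and call the $t$ free variables active everywhere. At any table, the number of active variables is at most
\[
 t+\sum_{i=1}^h\bigl(16+(5/6)^it\bigr)\le6t+16h\le L,
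\]
provided that $L$ is large.

Assign one grid column to each table. Assign the variables to rows so that intervals in the same row are disjoint, which is possible by coloring the intervals greedily. Along its interval, the horizontal edges carry the value of the variable. Each site sums over that value and forces its incident edges within the interval to agree with it. A free variable is also set equal to the physical index in the first column.

All vertical edges in a column carry one common element of $[b]^{16}$, namely the list of arguments of its table, with unused positions fixed. A site whose variable is an argument checks that it agrees with the list. The top site multiplies by the value of the table. All unused bond and physical indices are fixed to one. The contraction equals the expanded sum, as required.
\end{proof}

\begin{corollary}
Assume $\Hyp_3$. There is an absolute constant $c_0>0$ with the following property. Every fixed graph of sufficiently large treewidth $\tau$ carries formats, with $D\to\infty$, for which efficient methods of constant factor have size $\Omega(D^{\tau^{c_0}})$.
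\end{corollary}

\begin{proof}
A graph of treewidth $\tau$ has a square grid minor of side $\tau^{\Omega(1)}$ \cite{ChC}. It therefore has an $L\times L^7$ grid minor with $L=\tau^{\Omega(1)}$. Place each grid core at one vertex of its branch set, and route the grid bonds along paths using identity matrices. Set all remaining dimensions to one. At most four paths meet any vertex, so $D=O(br^8)$. The resulting format contains the grid format, and the proof of Theorem~\ref{thm:grid} gives size $D^{\Omega(L)}$.
\end{proof}

\section{Conclusions}

If tensor PCA is hard, the combination of polynomial time, optimal sketch size and quasi-optimal error that the multilinear Nystr\"om method achieves is available for all dimensions exactly on forests. Better sketches, more passes and other output formats of bounded degree do not change this. For long rings and long strips, in the ranges of dimensions considered here, the familiar conversion to a tensor train is close to the best possible.

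These are worst-case statements. They leave room for methods that succeed on restricted inputs, and our hard tensors are close to the format rather than exactly in it. Two quantitative questions remain open. On the square $L\times L$ grid, our argument gives an exponent of order $L^{1/7}$, while the upper bound has an exponent of order $L$. We also do not know whether the exponentially small distance in Theorem~\ref{thm:pseudo}(b) can be reached at rank $N^{1/2+\epsilon}$.

\end{document}
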